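# A SHORT PROOF OF THE LIMIT THEOREM FOR MINIMUM DISSIMILARITY ESTIMATORS OF LOCATION-SCALE PARAMETERS

Claude

*Autonomous unpublished manuscript*

Bassetti and Regazzini identified the limiting law of minimum Monge–Gini–Kantorovich distance estimators of location and scale as the law of the unique minimum point of a functional of a Brownian bridge. We give a short proof of their theorem, uniqueness included. After centring, the criterion passes to the limit by dominated convergence, so that Donsker's theorem for uniform samples is the only probabilistic limit theorem required. With the limiting functional centred in the same way, the result holds whenever the scale is positive and the error law has a finite mean, an interval as its support, and a density continuous in the interior of that interval. The density may be unbounded or have zeros, and the variance may be infinite.

*Key words and phrases:* Brownian bridge, convexity, minimum dissimilarity estimator, quantile process, uniqueness of best $L^1$-approximation, Wasserstein distance.

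**1. Introduction.** Let observations be generated according to

$$\tilde x_k=\mu+\sigma\tilde\varepsilon_k\qquad(k=1,2,\dots),\tag{1}$$

where the errors $\tilde\varepsilon_k$ are independent with a known distribution function $F$, and $\theta=(\mu,\sigma)$ is an unknown point of $\Theta:=\mathbf R\times[0,+\infty)$. A *minimum dissimilarity estimator* (MDE) $\hat\theta_n$ minimizes the $L^1$-distance between the empirical distribution function and that of the model. The main result of Bassetti and Regazzini [1, Proposition 4.1] says that, for $\sigma>0$, the vector $\sqrt n(\hat\theta_n-\theta)$ converges in law to the unique minimum point of a random convex function. It assumes that $F$ has a bounded continuous density, that its support is an interval, and that $\int\sqrt{F(1-F)}\,dx$ is finite.

The proof given here rests on one observation. Written in terms of quantiles, and with its value at the true parameter subtracted, the rescaled criterion has an integrand dominated by a fixed integrable function, whatever the sample may be. Hence *pointwise* convergence of the quantile process is enough, and convexity carries the convergence over to the minimum points. No central limit theorem in $L^1$, remainder estimate or tightness argument is needed. The density need not be bounded, and the integral condition serves only to make the uncentred limiting functional finite.

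Section 2 fixes the notation and reviews earlier work. Section 3 introduces the centred criterion and derives the existence and measurability of MDEs. The limit theorem is proved in Section 4. Two examples in Section 5 illustrate its scope.

**2. Definitions and earlier work.** The following hypothesis is in force throughout.

$(H_0)$ On a probability space $(\Omega,\mathcal F,P_\theta)$, the $\tilde x_k$'s obey (1), and the $\tilde\varepsilon_k$'s are independent with a common nondegenerate distribution function $F$ having finite mean.

Write $F_\theta$ for the distribution function of $\tilde x_k$, and $\mathbf F_n$ for the empirical distribution function of $\tilde x^{(n)}=(\tilde x_1,\dots,\tilde x_n)$. Quantile functions are defined by $F^{-1}(y):=\inf\{x:F(x)\ge y\}$, and we put $Q:=F^{-1}$. The dissimilarity between two distribution functions with finite means is the area between their graphs,

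$$G(F_1,F_2):=\int_{\mathbf R}|F_1-F_2|\,dx=\int_0^1|F_1^{-1}-F_2^{-1}|\,dy.\tag{2}$$

An MDE is any minimum point $\hat\theta_n$ of $\theta'\mapsto G(\mathbf F_n,F_{\theta'})$ on $\Theta$. We set $\hat h_n:=\sqrt n(\hat\theta_n-\theta)$.

We shall use Donsker's theorem in its almost sure form [11, Theorem 3.1.1]:

(D) *On some probability space there are a Brownian bridge $\mathbf B'$ and, for each $n$, independent uniform variables $\xi_{n,1},\dots,\xi_{n,n}$ on $(0,1)$, whose empirical quantile function $U_n$ satisfies $\sup_{0<y<1}|\sqrt n(U_n(y)-y)-\mathbf B'(y)|\to0$ almost surely.*

The proof in [1] works with the first integral in (2). It combines the central limit theorem in $L^1(\mathbf R)$ of del Barrio, Giné and Matrán [5], an $L^1$-expansion of $\theta\mapsto F_\theta$, tightness of the criterion and of the estimators, and a uniqueness theorem of Cheney and Wulbert [4]. Bernton, Jacob, Gerber and Robert [3, Theorem 2.3] treat general models by the method of Pollard [10]. They also rely on [5], and take the expansion and the uniqueness as hypotheses. One could instead start from the theorem of Beare and Kaji [2] on convergence of the quantile process in $L^1(0,1)$. That theorem is itself derived from [5], and does not cover all the densities allowed in [1]; see Example 5.2.

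Several of our ingredients are well known. The quantile form of the criterion appears in [1]. Centring an absolute-deviation criterion to avoid moment conditions, and locating minimum points by convexity, are standard devices; see Hjort and Pollard [6, Lemma 2 and Section 3A]. Our uniqueness argument adapts the sign-change proof of Jackson's theorem [7] on best $L^1$-approximation of continuous functions. What we add is the use of centring to dispense with convergence in $L^1$, and an intermediate value property which handles the zeros of the density.

**3. The centred criterion. Existence and measurability of MDEs.** For $h=(h_1,h_2)$ in $\mathbf R^2$ put $\ell_h:=h_1+h_2Q$. Then $|\ell_h|\le\|h\|w$, where $\|\cdot\|$ is the Euclidean norm and $w:=1+|Q|$ is integrable. Since $F$ is nondegenerate, $\kappa:=\min_{\|h\|=1}\int_0^1|\ell_h|\,dy$ is positive. For a measurable real function $z$, defined almost everywhere on $(0,1)$ and not necessarily integrable, let

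$$\Phi_z(h):=\int_0^1\bigl(|z-\ell_h|-|z|\bigr)\,dy.$$

**Proposition 3.1.** (I) *The function $\Phi_z$ is finite, convex, continuous and coercive on $\mathbf R^2$.*

(II) *Suppose that $z_n\to z$ almost everywhere and that $\Phi_z$ has a unique minimum point $h^*$. If $h^{(n)}$ minimizes $\Phi_{z_n}$ over a set which contains $h^*$ for all large $n$, then $h^{(n)}\to h^*$.*

P r o o f. The integrand is convex in $h$ and bounded in modulus by $\|h\|w$. Thus $\Phi_z$ is finite and convex, hence continuous. The integrand is also Lipschitz in $z$ with constant 2, so that

$$|\Phi_z(h)-\Phi_{z'}(h)|\le2\int_0^1\min\{|z-z'|,\|h\|w\}\,dy.\tag{3}$$

Taking $z'=0$ and using dominated convergence, we obtain coercivity:

$$\frac{\Phi_z(h)}{\|h\|}\ge\kappa-2\int_0^1\min\Bigl\{\frac{|z|}{\|h\|},w\Bigr\}\,dy\longrightarrow\kappa\qquad(\|h\|\to\infty).$$

Taking $z'=z_n$, we see in the same way that $\Phi_{z_n}\to\Phi_z$ uniformly on bounded sets. Fix $\delta>0$. The minimum of $\Phi_z$ on the circle $\|h-h^*\|=\delta$ exceeds $\Phi_z(h^*)$. For large $n$, therefore, $\Phi_{z_n}>\Phi_{z_n}(h^*)$ on this circle and, by convexity, everywhere outside it. Hence $\|h^{(n)}-h^*\|<\delta$ for large $n$. Proposition 3.1 is proved.

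To connect this with MDEs, put

$$Z_n:=\sqrt n(\mathbf F_n^{-1}-\mu-\sigma Q),\qquad H_n:=\sqrt n(\Theta-\theta)=\mathbf R\times[-\sigma\sqrt n,+\infty).$$

The quantile function of $F_{(\mu',\sigma')}$ is $\mu'+\sigma'Q$. So (2) gives, for $h$ in $H_n$,

$$\sqrt n\,G(\mathbf F_n,F_{\theta+h/\sqrt n})=\int_0^1|Z_n-\ell_h|\,dy=\Phi_{Z_n}(h)+\int_0^1|Z_n|\,dy.\tag{4}$$

For a sample point $x$ in $\mathbf R^n$, let $A_n(x)$ be the set of minimum points of $\Phi_{Z_n}$ on $H_n$. It is nonempty and closed by (I). By (4), the set of MDEs is $\theta+A_n(x)/\sqrt n$.

The middle term of (4) is jointly continuous in $(x,h)$, so the set $\{(x,h):h\in A_n(x)\}$ is closed. For every closed $C\subset\mathbf R^2$, the set

$$E_n(C):=\{x\in\mathbf R^n:A_n(x)\cap C\ne\emptyset\}$$

is therefore a projection of a closed subset of $\mathbf R^{n+2}$, hence $\sigma$-compact and Borel. A map with nonempty closed values in $\mathbf R^2$ for which all these sets are Borel has a Borel selection [9]. Thus measurable MDEs exist for every $n$.

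**4. The asymptotic distribution of MDEs.** Proposition 4.1 of [1] is the case of the next statement in which (ii) holds and $f$ is bounded and continuous on $\mathbf R$.

**Proposition 4.1.** *Assume $(H_0)$, $\sigma>0$, and*

(i) *the support of $F$ is an interval with interior $(a,b)$, $-\infty\le a<b\le+\infty$, and $F$ has a density $f$ which is continuous on $(a,b)$.*

*Then there is a Brownian bridge $\mathbf B$ on $(\Omega,\mathcal F,P_\theta)$ such that, with $Z:=\sigma\mathbf B/f(Q)$, every path of the process $\{\Phi_Z(h):h\in\mathbf R^2\}$ is continuous and coercive and has exactly one minimum point $\hat h$. This point is a random vector, and $\hat h_n$ converges in law to $\hat h$ for every sequence of measurable MDEs.*

*If, in addition,*

(ii) $\int_{\mathbf R}\sqrt{F(x)(1-F(x))}\,dx<+\infty$,

*then the same assertions hold, with the same $\hat h$, for the real-valued process*

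$$\mathbf M(h):=\int_0^1\Bigl|\frac{\sigma\mathbf B(y)}{f(Q(y))}-h_1-h_2Q(y)\Bigr|\,dy=\int_{(a,b)}\Bigl|\frac{\sigma\mathbf B(F(x))}{f(x)}-h_1-h_2x\Bigr|\,dF(x).$$

P r o o f. By (i), $Q$ is an increasing homeomorphism of $(0,1)$ onto $(a,b)$, and $g:=f(Q)$ is continuous. The set $D:=\{g>0\}$ is open and has Lebesgue measure $\int_{\{f>0\}}f\,dx=1$; in particular, it is dense in $(0,1)$. On $D$, the function $Z=\sigma\mathbf B/g$ is continuous, and $Q$ is differentiable with derivative $1/g$.

The space $\Omega$ carries a Brownian bridge $\mathbf B$, since $F(\tilde\varepsilon_1)$ is uniform and every law on $C[0,1]$ is a Borel image of the uniform law. By (3), $\Phi_Z(h)$ is a continuous function of the path of $\mathbf B$, hence a random variable. Continuity and coercivity in $h$ follow from Proposition 3.1(I). We establish three claims.

(a) Almost surely, whenever $c\ne0$ and $Z-c$ has opposite signs at two points of $D$, it vanishes at a point of $D$ between them.

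(b) For every path with the property in (a), $\Phi_Z$ has exactly one minimum point $\hat h$.

(c) The point $\hat h$ is a random vector, and $\hat h_n\to\hat h$ in law.

*Proof of claim* (a). If $f>0$ on $(a,b)$, this is the intermediate value theorem.

In general, note that the first zero of $\mathbf B$ after a fixed $q\in(0,1)$ has an absolutely continuous law. Indeed, $\mathbf B(y)=(1-y)W(y/(1-y))$ for a Brownian motion $W$, and the time needed by Brownian motion to reach 0 from a nonzero point has a density [8, Section 2.8]. So this zero lies in $D$ almost surely. By time reversal, so does the last zero before $q$. Letting $q$ range over the rationals, we find that, almost surely, the endpoints of all excursion intervals of $\mathbf B$ belong to $D$.

Fix such a path, and let $Z(u)>c>Z(v)$ with $u,v\in D$. By symmetry we may suppose $c>0$, so that $\mathbf B(u)>0$. Moving from $u$ towards $v$, let $t$ be the first zero of $\mathbf B$ encountered, or $t=v$ if there is none. In either case $t\in D$ and $Z(t)<c$. The continuous function $\sigma\mathbf B-cg$ is thus positive at $u$ and negative at $t$, and vanishes at some $s$ strictly between them. There $cg(s)=\sigma\mathbf B(s)>0$, whence $s\in D$ and $Z(s)=c$.

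*Proof of claim* (b). A minimum point exists by Proposition 3.1(I). Suppose that $h+k$ and $h-k$ are both minimum points, with $k\ne0$. By convexity, so is $h$. The identity $\frac12(|p+q|+|p-q|)=\max\{|p|,|q|\}$ gives

$$0=\frac{\Phi_Z(h+k)+\Phi_Z(h-k)}2-\Phi_Z(h)=\int_0^1\bigl(|\ell_k|-|Z-\ell_h|\bigr)^+dy.$$

By continuity,

$$|Z-\ell_h|\ge|\ell_k|\quad\text{everywhere on }D.\tag{5}$$

Each point of $(0,1)$ at which $\ell_k\ne0$ lies in an open interval $J$ on which $|c-\ell_h|<|\ell_k|$ for some constant $c\ne0$. By (5), on $J\cap D$ the function $Z-c$ is nonzero and has the sign of $Z-\ell_h$. By (a), this sign is constant on $J\cap D$. Since $D$ is dense, overlapping intervals $J$ carry the same sign. Hence $Z-\ell_h$ has a constant nonzero sign on $I\cap D$, for every open interval $I$ free of zeros of $\ell_k$.

Now $\ell_k$ either has no zero, or has a single zero at which it changes sign. Consequently $\operatorname{sign}(Z-\ell_h)=\operatorname{sign}\ell_e\neq0$ almost everywhere, where $\ell_e$ is one of the functions $1,-1,\ell_k,-\ell_k$. Dominated convergence then yields

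$$\frac d{dt}\Phi_Z(h+te)\Big|_{t=0}=-\int_0^1\operatorname{sign}(Z-\ell_h)\,\ell_e\,dy=-\int_0^1|\ell_e|\,dy<0,$$

which contradicts the minimality of $h$.

*Proof of claim* (c). On a Borel set of paths of probability one on which (a) holds, $\hat h$ depends continuously on the path, by (b) and Proposition 3.1(II). Thus $\hat h$ is measurable.

Pass to the space in (D), and mark the objects defined there with primes. The sample $x'_n:=(\mu+\sigma Q(\xi_{n,k}))_{k\le n}$ has the law of $\tilde x^{(n)}$, and its empirical quantile function is $\mu+\sigma Q(U_n)$. Since $Q$ is differentiable on $D$, almost surely

$$Z'_n(y)=\sigma\sqrt n\,\{Q(U_n(y))-Q(y)\}\longrightarrow\frac{\sigma\mathbf B'(y)}{g(y)}=Z'(y)\qquad\text{for all }y\in D.$$

As $\sigma>0$, the sets $H_n$ increase to $\mathbf R^2$. By Proposition 3.1(II), almost surely every sequence chosen from the sets $A_n(x'_n)$ converges to $\hat h'$. So, for a closed set $C$, if $x'_n\in E_n(C)$ infinitely often, then $\hat h'\in C$ (outside a null set). Fatou's lemma gives

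$$\limsup_nP_\theta\{\hat h_n\in C\}\le\limsup_nP'\{x'_n\in E_n(C)\}\le P'\{\hat h'\in C\}=P_\theta\{\hat h\in C\}.$$

By the portmanteau theorem, (c) follows.

Finally, under (ii), the substitution $y=F(x)$ gives the second expression for $\mathbf M$, and also

$$\mathbf E\,\mathbf M(0)\le\sigma\int_0^1\frac{\sqrt{y(1-y)}}{g(y)}\,dy=\sigma\int_{\{f>0\}}\sqrt{F(1-F)}\,dx<+\infty.$$

Thus, almost surely, $\mathbf M(0)$ is finite and $\mathbf M=\Phi_Z+\mathbf M(0)$. To make the assertions valid for every path, replace $\mathbf B$ on the exceptional null set by one fixed nonexceptional path. Proposition 4.1 is proved.

**5. Heavy tails and zeros of the density.** The following examples are not needed for the proof. They show two situations in which centring makes a difference.

**Example 5.1.** Let $F$ be Student's distribution with $\nu$ degrees of freedom, $1<\nu\le2$, and let $\sigma>0$. Then $(H_0)$ and (i) hold, while the variance is infinite and (ii) fails. By [5, Theorem 2.1], the sequence $\sqrt n\,G(\mathbf F_n,F_\theta)$, which is used in [1] to bound $\hat h_n$, is not bounded in probability. Nevertheless, by Proposition 4.1, $\sqrt n(\hat\theta_n-\theta)$ converges in law to the minimum point of $\Phi_Z$.

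**Example 5.2.** Let $K\subset[0,1]$ be a compact nowhere dense set of positive Lebesgue measure containing 0 and 1. Let $f$ be proportional to $\operatorname{dist}(x,K)$ on $[0,1]$ and zero elsewhere, and let $\sigma>0$. All the hypotheses of [1, Proposition 4.1] are satisfied. However, $Q$ maps the null set $F(K)\cap(0,1)$ onto a set of positive measure, so it is not locally absolutely continuous. By the main theorem of [2], $Z_n$ does not converge in law in $L^1(0,1)$.

Moreover, by [5, Theorem 2.1], the uncentred criterion (4) at $h=0$ converges in law to

$$\sigma\int_0^1|\mathbf B(F(x))|\,dx=\mathbf M(0)+\sigma\int_K|\mathbf B(F(x))|\,dx,$$

whose mean is larger than that of $\mathbf M(0)$. For such a density, the intermediate assertion in [1] that the uncentred criterion converges to $\mathbf M$ needs a correction. The theorem itself stands: the centred criterion converges, and claim (a) secures uniqueness even though $Z$ has no continuous extension to $(0,1)$.
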